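# THE COST OF CERTIFYING LLM CASCADES IS A STAIRCASE IN THE PRICE SPREAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier-triggered cascade calls models in sequence until one succeeds. We determine the worst-case cost of the evaluations needed to certify a good cascade of any depth, when outcomes are arbitrarily dependent and each evaluation call costs the model's serving price. Suppose there are $K$ models whose prices differ by a factor of at most $\rho$, and let $a_L=1-(1-1/L)^L$. Under a per-query spending cap, securing a fraction $\alpha\in(a_{L+1},a_L]$ of the best success probability, up to a small fixed tolerance and with confidence $1-\delta$, costs
$$\Theta\big(\rho^{1/L}K\log K+K\log(1/\delta)\big)$$
for large $K\ge\rho^6$. The cost therefore has infinitely many phase transitions, at $3/4,\ 19/27,\ 175/256,\dots$, accumulating at $1-1/e$. The lower bound is unconditional and covers all adaptive evaluation policies. For failure probability plus expected spending, full-feedback evaluation is order-optimal for every approximation factor below $2/\log 2\approx2.885$, and polynomial dependence on $\rho$ disappears exactly at factor $4$.

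## 1 INTRODUCTION

A cascade is valuable when its models fail on different queries. This property is invisible in individual accuracies, so an operator must pay to run several models on common queries. Anonymous (2027) formalizes this purchase for keeping an incumbent, replacing it, or appending one candidate. That work identifies the optimal evaluation cost for a finite hypothesis class as $\delta\to0$. It finds empirically that richer feedback helps on some pools only, and leaves richer serving policies open.

For deeper cascades, the direct approach is to run every model on a common sample and optimize. Cheap models can be combined in many ways, so the sample must be large. Expensive models must then be run on the whole of that sample. *How much of this expense is necessary, and what guarantee can a smaller budget buy?*

The answer depends on price tiers. Dependence among similarly priced models is inexpensive to learn: if their price is low, there are many affordable combinations, but each observation is correspondingly cheap. What costs more is learning whether an expensive model complements a *particular team* of cheap ones. An evaluator can avoid that expense by splitting the pool into $L$ tiers and searching exhaustively only within tiers. We show that a procedure of this kind is optimal at every point of the resulting tradeoff.

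Our contributions are:

- **The complete tradeoff under a spending cap.** For every approximation factor above $1-1/e$, we determine the minimax evaluation cost of large pools up to constants, jointly in pool size, price spread and confidence.
- **Thresholds for the quality–cost utility.** For the utility of Anonymous (2027), extended to any depth, full feedback is order-optimal for every loss factor below $2/\log2$. At factor $4-x$, the exponent of the price spread is of order $x$.
- **A matching procedure.** SHORTLIST-AND-CERTIFY attains the upper bounds at every confidence level, for every outcome law.

## 2 RELATED WORK

**LLM selection and costly evaluation.** Chen et al. (2023) and Bouchard (2026) optimize cascades from evaluation data. Guo et al. (2026) bound a cascade's cost from marginal success rates. Saad et al. (2023) use same-query observations to identify the best single arm. The closest result is by Neoh et al. (2026), who select $k$ of $K$ equally priced models under arbitrary dependence. At fixed accuracy and confidence they give an $O(kK\log K)$ bound on calls, for both exhaustive and greedy selection. They also give instance-dependent savings for greedy selection, and a worst-case lower bound of $\Omega(K)$ at $k=1$. Their setting is our case $\rho=1$, in which all steps of the staircase have the same height. We know of no earlier tradeoff between approximation factor and priced evaluation cost.

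**Coverage and sequencing.** When the outcome law is known, our two problems are budgeted maximum coverage and weighted min-sum set cover. Their polynomial-time thresholds are $1-1/e$ (Feige, 1998; Khuller et al., 1999) and $4$ (Feige et al., 2004; Munagala et al., 2005). Chawla et al. (2020) learn search orders under correlation from polynomially many fully observed samples. McGregor and Vu (2017) obtain the threshold $a_k$ for the streaming space needed to select a constant number $k$ of sets. In our results computation and memory are free, and the index $L$ is determined by the evaluation budget.

**Borrowed tools.** The contrast between disjoint and independent sets is Feige's, and the inverse-square profile in Appendix B.5 follows Feige et al. (2004). The procedure uses projected online gradient descent (Zinkevich, 2003) and a rounding inequality familiar from Goemans and Williamson (1994) and Ageev and Sviridenko (2004). Its rounding of schedules is related to that of Bansal et al. (2021). The main new ingredients are the decomposition by price and the adaptive indistinguishability bound across many price scales.

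## 3 CASCADES AND PRICED EVALUATION

### 3.1 SERVING CONFIGURATIONS

Model $j\in[K]$ has a known price $\kappa_j\in(0,1]$. The *price spread* is at most $\rho$, meaning $\max_j\kappa_j\le\rho\min_j\kappa_j$. We write $\kappa(S)$ for the total price of a set or sequence $S$. A query has correctness vector $Y\in\{0,1\}^K$, drawn from an arbitrary unknown law $P$.

A cascade $\sigma=(j_1,\dots,j_m)$ is a possibly empty sequence of distinct models, called until the first verified success. Its quality and loss are
$$Q(\sigma)=P(Y_{j_k}=1\text{ for some }k),$$
$$\ell(\sigma)=1-Q(\sigma)+\sum_{k=1}^m\kappa_{j_k}P(Y_{j_1}=\dots=Y_{j_{k-1}}=0).$$
For $m=1,2$, the quantity $1-\ell$ is the utility of Anonymous (2027), with the tradeoff parameter absorbed into prices.

Fix a tolerance $\varepsilon\in(0,1/4)$. We study two problems.

- **Capped problem** ($\alpha\le1$). Let $Q^\star=\max\{Q(\sigma):\kappa(\sigma)\le1\}$. A cascade is *acceptable* if $\kappa(\sigma)\le1+\varepsilon$ and $Q(\sigma)\ge\alpha Q^\star-\varepsilon$.
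- **Loss problem** ($\alpha\ge1$). Let $\ell^\star=\min_\sigma\ell(\sigma)\le1$. A cascade is *acceptable* if $\ell(\sigma)\le\alpha\ell^\star+\varepsilon$.

### 3.2 FIXED-CONFIDENCE CERTIFICATION

Queries $r=1,2,\dots$ have independent outcome vectors $Y(r)\sim P$. A *call* $(r,j)$ reveals $Y_j(r)$ and costs $\kappa_j$. A certifier may randomize, adapt after each call, and return to earlier queries. Singleton, paired and full-feedback evaluation are special cases.

A certifier is *$\delta$-correct* if, for every price vector and every $P$, its output is acceptable with probability at least $1-\delta$. Let $C_{\rm cap}(\alpha)$ and $C_{\rm loss}(\alpha)$ be the least worst-case expected costs of such certifiers, over pools of size $K$ and spread at most $\rho$.

Throughout, $K\ge2$, $\delta\le1/4$, and logarithms are natural. Implicit constants and the thresholds $K_0$ may depend on $L$ and on fixed accuracy parameters such as $\alpha$ and $\varepsilon$. They never depend on $K$, $\rho$ or $\delta$.

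## 4 MINIMAX CERTIFICATION COST

### 4.1 THE STAIRCASE

Define
$$a_L=1-(1-1/L)^L,\qquad F_L=\rho^{1/L}K\log K+K\log(1/\delta).$$
The numbers $a_L$ decrease from $a_1=1$ to $1-1/e$. For $L\ge2$, let $\beta_L=-L\log(1-1/L)$, so that $a_L=1-e^{-\beta_L}$ and $1<\beta_L<2$.

**Theorem 1 (Staircase law).** *Let $L\ge1$, $a_{L+1}<\alpha\le a_L$ and $\varepsilon\le(\alpha-a_{L+1})/4$. For all $\rho\ge1$ and $K\ge\max\{K_0,\rho^6\}$,*
$$C_{\rm cap}(\alpha)=\Theta(F_L).$$

| Guaranteed fraction $\alpha$ | Cost at fixed confidence |
|---|---|
| $3/4<\alpha\le1$ | $\Theta(\rho\,K\log K)$ |
| $19/27<\alpha\le3/4$ | $\Theta(\rho^{1/2}K\log K)$ |
| $175/256<\alpha\le19/27$ | $\Theta(\rho^{1/3}K\log K)$ |
| $\vdots$ | $\vdots$ |
| $\alpha\le1-1/e$ | $O(\rho^{\gamma}K\log K)$ for every fixed $\gamma>0$ |

**Theorem 2 (Quality–cost utility).** *Let $L\ge1$.*

*(a) If $\alpha\ge4-1/L$, or if $L=1$ and $\alpha\ge1$, then $C_{\rm loss}(\alpha)=O(F_L)$.*

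*(b) If $1\le\alpha<4/\beta_{L+1}$, $\varepsilon$ is sufficiently small in terms of $\alpha$ and $L$, and $K\ge\max\{K_0,\rho^6\}$, then $C_{\rm loss}(\alpha)=\Omega(F_L)$.*

The lower bounds are proved in Appendix B. The upper bounds follow from Theorem 3.

### 4.2 THE LOWER BOUND

Both lower bounds use a nearly perfect team hidden in a pool that appears independent.

**Proposition 1 (Hidden complementarity).** *Fix $L\ge2$ and $\eta,\gamma\in(0,1)$. There are $c>0$ and $K_0$ such that, for $K\ge\max\{K_0,\rho^6\}$, there exist prices of spread at most $\rho$, a law $P_0$, and a finite family of laws $P_A$ with the following properties.*

*(a) Under $P_0$, for every set $S$, all models in $S$ fail with probability $e^{-\beta_L\kappa(S)}$.*

*(b) Under each $P_A$, some set of price $1$ has quality at least $1-\eta$.*

*(c) If a procedure never spends more than $c\rho^{1/(L-1)}K\log K$, then every event $E$ determined by its transcript satisfies $\operatorname{avg}_AP_A(E)\le P_0(E)+\gamma$.*

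The team has $1,R,\dots,R^{L-1}$ members in successively cheaper tiers, where $R\approx\rho^{1/(L-1)}$. Its members in each tier together solve a fraction $1/L$ of queries, and these $L$ events are almost disjoint. The joint law within each tier is exactly as under $P_0$.

The difficulty is that an adaptive evaluator might locate a few members, concentrate its budget on them, and use them to find the others. We rule this out by removing hidden members one at a time, cheapest first, while retaining the identity of any one designated member.

### 4.3 CONSEQUENCES FOR SERVING UPDATES

**Keeping the incumbent is already hard to certify.** Add an incumbent cascade of $L$ independent models, each with price and accuracy $1/L$. It is optimal for the capped problem under $P_0$. Under $P_A$ its quality $a_L$ can be raised to $1-\eta$. Its outcomes can be simulated, so Proposition 1 applies even if they are free and only a keep-or-change decision is required.

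**When full feedback is optimal.** Running all models on $O(\min\{K,1/\min_j\kappa_j\}\log K+\log(1/\delta))$ queries estimates all cascades of bounded total price uniformly, at cost $O(F_1)$. By Appendix A, this suffices for $\alpha=1$ in both problems. For large pools, no evaluation policy improves this worst-case order if it must secure more than $3/4$ of the best quality, or a loss factor below $4/\beta_2=2/\log2$.

**The greedy constants are information thresholds.** The price spread enters polynomially exactly when $\alpha>1-1/e$ in the capped problem, and exactly when $\alpha<4$ in the loss problem. Since $\beta_{L+1}\le1+1/(2L)$, we have $4/\beta_{L+1}>4-2/L$. The exponent of $\rho$ at loss factor $4-x$, for $0<x\le1$, thus lies between $1/\lceil2/x\rceil$ and $1/\lfloor1/x\rfloor$.

**The high-confidence limit hides the staircase.** The coefficient of $\log(1/\delta)$ is $\Theta(K)$ on every step. A first-order analysis as $\delta\to0$ sees only this term, which dominates once $\log(1/\delta)\gtrsim\rho^{1/L}\log K$.

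## 5 COST-OPTIMAL CERTIFICATION

### 5.1 SHORTLIST-AND-CERTIFY

Let $p_i=\rho^{-i/L}\max_j\kappa_j$. Partition the pool into tiers $\mathcal T_1,\dots,\mathcal T_L$, with prices in $\mathcal T_i$ lying in $[p_i,\rho^{1/L}p_i]$. In the loss problem, giving up is represented by a *fallback* model $0$ of price $1$ that always succeeds. We place it in $\mathcal T_1$ and never need to evaluate it.

A *plan* is a chain $S(1)\subseteq\dots\subseteq S(G)$ of model sets. Let $x_S^i(y,t)$ indicate that $S(t)\cap\mathcal T_i$ contains a model that succeeds under outcome vector $y$. Put
$$x_S=\sum_{i=1}^Lx_S^i,\qquad \langle f\rangle=\frac1G\sum_{t=1}^G\mathbb E f(Y,t).$$
For a fixed weight function $w$, the score $\langle wx_S\rangle$ is a sum of one term per tier. Each tier can therefore have its own sample size.

**Algorithm 1** SHORTLIST-AND-CERTIFY

**Require:** families of plans, round count $N$, and sample sizes $n_i$, as specified in Appendix C.

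1. For each family $\mathcal S$, set $w_1\equiv1$. For $s=1,\dots,N$:
   - For each $i$, draw $n_i$ fresh queries. On them, run $\mathcal T_i$ and the models of $S_1,\dots,S_{s-1}$.
   - Choose $S_s\in\mathcal S$ to maximize the sum over $i$ of the empirical values of $\langle w_sx_S^i\rangle$.
   - Set $w_{s+1}=\operatorname{clip}_{[0,1]}\big(w_s-(x_{S_s}-1)/(L\sqrt N)\big)$.
2. Let the shortlist $\mathcal U$ consist of all real models in the chosen plans.
3. Run $\mathcal U$ on a fresh common sample and return its empirically best cascade. In the capped problem, restrict to price at most $1+\varepsilon$.

The weight $w_s$ depends only on the outcomes of previously chosen models, so it is observed on every sampled query. It decreases on queries that several tiers solve and increases on queries that none solves.

### 5.2 CORRECTNESS AND COST

**Theorem 3 (Achievability).** *For all $L,K,\rho,\varepsilon,\delta$, Algorithm 1 costs $O(F_L)$ on every run. It is $\delta$-correct for the capped problem with $\alpha=a_L$. It is $\delta$-correct for the loss problem with $\alpha=1$ if $L=1$, and with $\alpha=4-1/L$ otherwise.*

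Appendix C contains the proof. No relation between $K$ and $\rho$ is needed.

## 6 CONCLUSION AND LIMITATIONS

The cost of certifying a deep cascade is governed by complementarity across price scales. Under a spending cap, every guarantee above $1-1/e$ has an explicit optimal cost, attained by evaluation within tiers followed by full feedback on a shortlist.

The results are worst-case, and particular pools may be much easier. The lower bounds require $K\ge\rho^6$, and the constants are large and unoptimized, so the theorems are scaling laws and do not give numerical budgets for small pools. The capped guarantee allows overspending by $\varepsilon$. The procedure uses exhaustive search between calls. For the loss problem we have not determined the exact exponent for factors between $2/\log2$ and $4$. We assume a perfect verifier and report no experiments.

## REFERENCES

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

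Anonymous. Certifying LLM serving updates with cost-optimal evaluation. Under review at ICLR, 2027.

N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021.

D. Bouchard. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350, 2026.

S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, 2020.

L. Chen, M. Zaharia, and J. Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. arXiv:2305.05176, 2023.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40, 2004.

M. Goemans and D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7, 1994.

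D. Guo, J. Wu, and S. M. Yiu. The worst-case expected cost of asking language models in sequence. arXiv:2604.23577, 2026.

S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70, 1999.

A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. In *ICDT*, 2017.

K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *ICDT*, 2005.

T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

E. M. Saad, G. Blanchard, and N. Verzelen. Covariance-adaptive best arm identification. In *NeurIPS*, 2023.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3

**Loss as an integral.** Append the fallback to $\sigma$, and let $\sigma[u]$ be the longest prefix of price at most $u$. The loss is the expected amount paid up to and including the first success. Hence
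$$\ell(\sigma)=\int_0^\infty P(\text{all of }\sigma[u]\text{ fail})\,du.\tag{1}$$

**Truncation.** For $z>0$, let $\sigma^z$ be the shortest prefix of $\sigma$ with price at least $z$, or $\sigma$ itself if there is none. Then
$$\kappa(\sigma^z)\le z+1,\qquad \ell(\sigma^z)\le(1+1/z)\,\ell(\sigma).\tag{2}$$
Indeed, if $\sigma^z$ is a proper prefix that fails with probability $f$, then $\ell(\sigma)\ge zf$ and $\ell(\sigma^z)\le\ell(\sigma)+f$.

## B SUPPLEMENTARY MATERIAL FOR SECTION 4

Appendices B.1–B.3 prove Proposition 1. There $L,\eta,\gamma$ are fixed and $K$ is sufficiently large. All asymptotic estimates are uniform over $1\le\rho\le K^{1/6}$.

### B.1 CONSTRUCTION AND LIKELIHOOD RATIOS

Let $R=\lfloor\rho^{1/(L-1)}\rfloor$ and $d_i=R^{i-1}\le\rho$. Split the pool into $L$ tiers of at least $\lfloor K/L\rfloor$ models. In tier $i$, every model has price $1/(Ld_i)$ and accuracy
$$q_i=1-(1-1/L)^{1/d_i}=1-e^{-\beta_L/(Ld_i)}.$$
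The concave function $1-e^{-\beta_Lx}$ equals $x$ at $0$ and at $1/L$, and is at most $2x$. Therefore
$$\frac1{Ld_i}\le q_i\le\frac2{Ld_i},\qquad q_i\le\frac12.\tag{3}$$
Under $P_0$ all models are independent. This gives (a).

Let $\mathcal J$ be a set of *slots*, with $d_i$ slots in tier $i$, so $|\mathcal J|\le LK^{1/6}$. For a slot $b$, write $q_b$ for the accuracy of its tier and $\mathcal J_{<b}$ for the slots in strictly more expensive tiers. Let $\mu_0$ be the law of independent bits $X_b\sim\mathrm{Bernoulli}(q_b)$. Let $U_i$ be the maximum of the bits in tier $i$. Under $\mu_0$, the $U_i$ are independent with mean $1/L$. Define
$$g(X)=\eta+(1-\eta)\,\frac{\mathbf 1\{U_1+\dots+U_L=1\}}{(1-1/L)^{L-1}}.$$
Given either value of $U_i$, the event in the numerator has probability $(1-1/L)^{L-1}\ge1/e$. Thus
$$\eta\le g\le e,\qquad \mathbb E_{\mu_0}[\,g\mid\text{the bits of any one tier}\,]=1.\tag{4}$$
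Let $\mu$ have density $g$ with respect to $\mu_0$.

A *placement* $A$ assigns distinct models to the slots, respecting tiers. For $J\subseteq\mathcal J$, define an experiment $\mathbb P_J$ as follows. Draw $A$ uniformly, once. For each query draw $X\sim\mu$, and give model $A(b)$ the outcome $X_b$ for each $b\in J$. All other models are independent as under $P_0$.

Let $P_A$ be the outcome law given $A$ when $J=\mathcal J$. The placed models have total price $1$, and all fail with probability at most $\eta$. This gives (b).

The transcript, which includes the procedure's random seed, has law $P_0$ under $\mathbb P_\varnothing$. By (4), $\mathbb P_{\{a\}}=\mathbb P_\varnothing$ for every slot $a$. Under $\mathbb P_J$ and given $A|_J$, the rest of the placement is uniform and independent of all outcomes and of the transcript.

Assume that no call is repeated, and measure time in calls. At any given time define
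$$\omega_b(r)=\big(Y_{A(b)}(r)+q_b\big)\mathbf 1\{(r,A(b))\text{ has been called}\}\le\tfrac32.$$
The *load* of $b$, and its *exposure* to a set of slots $D$, are
$$h_b=\sum_r\omega_b(r),\qquad I(b,D)=\sum_r\omega_b(r)\min\Big\{1,\sum_{a\in D}\omega_a(r)\Big\}.$$
Both are nondecreasing in time, and one call increases either by at most $3/2$. Put $\Gamma=2e/\eta$.

**Lemma 1 (Effect of one slot).** *Let $b\in J$ and $J'=J\setminus\{b\}$. Let $D$ be the slots of $J$ outside the tier of $b$. The likelihood ratio of $\mathbb P_J$ to $\mathbb P_{J'}$, for the placement and the transcript so far, is*
$$\prod_{r:\ (r,A(b))\text{ called}}\Big(1+c_r\big(Y_{A(b)}(r)-q_b\big)\Big).\tag{5}$$
*Here $c_r$ is determined by the outcomes observed on query $r$ at slots of $J'$. For either value of $Y_{A(b)}(r)$, the corresponding factor lies in $(0,\Gamma]$. Every subproduct of (5) is at most $e^{\Gamma I(b,D)}$.*

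*Proof.* For a partial assignment $o$ of slot bits, let $\hat g(o)=\mathbb E_{\mu_0}[g\mid o]$. The factors describing the procedure's choices cancel in a likelihood ratio. So the ratio of $\mathbb P_J$ to $\mathbb P_\varnothing$ is the product, over queries, of $\hat g$ at the observed assignment to $J$.

Let $o$ be the observed assignment to $J'$ on query $r$, and let $(o,x)$ extend it by $X_b=x$. Since $\hat g(o)=q_b\hat g(o,1)+(1-q_b)\hat g(o,0)$, we obtain (5) with
$$c_r=\frac{\hat g(o,1)-\hat g(o,0)}{\hat g(o)}.$$
Each factor equals some $\hat g(o,x)/\hat g(o)$ and so lies in $(0,e/\eta]$.

Let $s=\sum_{a\in D}\omega_a(r)$. We claim $|c_r|\le\Gamma\min\{1,s\}$. For $s\ge1$ this follows from (4). For $s<1$, all observed bits in $D$ are zero. Under $\mu_0$ this event has probability at least $1-s$ and is independent of the tier of $b$. Conditioning on it changes the conditional mean of $g$ by at most $es$. By (4), $|\hat g(o,x)-1|\le es$ for both $x$, which proves the claim.

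Each factor in (5) is at most $\exp(|c_r|\omega_b(r))$, and the last assertion follows. □

### B.2 REMOVING ONE HIDDEN MEMBER

Suppose the procedure spends at most $B=c'RK\log K$, where $c'\le1$ will be chosen below. It makes at most $BL\rho\le K^2$ calls. Numbering queries in order of first use, we may assume that their labels lie in $[K^2]$. Set
$$v=\frac{\log K}{500\Gamma},\qquad \theta=1000\Gamma,\qquad \nu=\frac{e^{-\theta}}8,\qquad H_i=\nu Rd_i\log K,$$
$$V=e^{5\Gamma v}=K^{1/100},\qquad \zeta=K^{-1/5}.$$
Let $\mathcal G_J(t)$ be the event that, at time $t$,

- for every $i$, the slots of $J$ in tier $i$ have total load at most $2H_i$; and
- for every $b\in J$, $I(b,J\cap\mathcal J_{<b})\le2v$.

This event implies $\mathcal G_{J'}(t')$ whenever $J'\subseteq J$ and $t'\le t$.

Each call to a slot in tier $i$ adds at least $q_i$ to its load. On $\mathcal G_J(t)$, the number of calls to slots of $J$ is therefore at most
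$$n=\sum_i2H_i/q_i=O(\rho^3\log K)=O(\sqrt K\log K).$$
Call a consistent set of at most $n$ triples (query, slot, outcome) a *record*. The number of records is at most
$$(2K^3+1)^n=\exp\big(O(\sqrt K\log^2K)\big).\tag{6}$$

**Lemma 2 (Removal).** *Let $b\in J$ and $J'=J\setminus\{b\}$. Suppose $J$ contains at most one slot strictly cheaper than $b$. Let $\tau$ be a stopping time, no later than the end of the run, for the filtration generated by $A|_{J'}$ and the transcript. Let $E$ be determined by that information at time $\tau$. Then*
$$\mathbb P_J\big(E\cap\mathcal G_J(\tau)\big)\le(1+\zeta)\,\mathbb P_{J'}\big(E\cap\mathcal G_{J'}(\tau)\big)+K^{-3}.$$

*Proof.* If a cheaper slot $a$ exists, then $\omega_b\min\{1,\omega_a\}\le\frac32\omega_a\min\{1,\omega_b\}$. Hence on $\mathcal G_J(\tau)$,
$$I(b,\{a\})\le\tfrac32I(a,J\cap\mathcal J_{<a})\le3v.$$
The exposure in Lemma 1 is then at most $5v$, so every subproduct of (5) is at most $V$.

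Work under $\mathbb P_{J'}$ and condition on $A|_{J'}$. Let $\mathcal M$ be the models in the tier of $b$ that are not occupied by $J'$. Then $|\mathcal M|\ge K/(2L)$.

Fix a record on $J'$. It determines coefficients $c_r$, which we now treat as constants. For $j\in\mathcal M$, let $W_j(t)$ be the product of $1+c_r(Y_j(r)-q_b)$ over the calls to $j$ made by time $t$, frozen as soon as it exceeds $V$. Then $0\le W_j\le\Gamma V$. A new call to $j$ returns an independent $\mathrm{Bernoulli}(q_b)$ bit, so $W_j$ is a martingale starting at $1$.

Each call changes at most one $W_j$. With $\lambda=\zeta/(2\Gamma^2V^2)$, the product
$$Z(t)=\prod_{j\in\mathcal M}\big(1+\lambda(W_j(t)-1)\big)$$
is consequently a nonnegative martingale of mean one. Suppose $\operatorname{avg}_jW_j(t)\ge1+\zeta$. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, gives
$$\log Z(t)\ge|\mathcal M|\big(\lambda\zeta-\lambda^2\Gamma^2V^2\big)=\frac{|\mathcal M|\zeta^2}{4\Gamma^2V^2}=\Omega(K^{0.58}).$$
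Apply Ville's inequality and a union bound using (6). Except with probability $K^{-4}$, we have $\operatorname{avg}_jW_j(t)\le1+\zeta$ for all records and all times.

Now use the record actually observed on $J'$ at time $\tau$. On $\mathcal G_J(\tau)$, the process $W_{A(b)}$ has not been frozen, and $W_{A(b)}(\tau)$ equals (5). Changing measure and enlarging $\mathcal G_J$ to $\mathcal G_{J'}$ yields
$$\mathbb P_J\big(E\cap\mathcal G_J(\tau)\big)\le\mathbb E_{J'}\big[\mathbf 1_{E\cap\mathcal G_{J'}(\tau)}W_{A(b)}(\tau)\big].$$
Under $\mathbb P_{J'}$, the model $A(b)$ is uniform on $\mathcal M$ and independent of the transcript. We may thus replace $W_{A(b)}$ by $\operatorname{avg}_jW_j$. The exceptional event contributes at most $\Gamma VK^{-4}\le K^{-3}$. □

Let $J_0$ be one of $\varnothing$, $\{a\}$ or $\mathcal J_{<b}\cup\{b\}$. Remove the slots outside $J_0$, cheapest first. The hypothesis of Lemma 2 holds at every step, and $(1+\zeta)^{|\mathcal J|}=1+o(1)$. Hence, for $\tau$ and $E$ determined by $A|_{J_0}$ and the transcript as in the lemma,
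$$\mathbb P_{\mathcal J}\big(E\cap\mathcal G_{\mathcal J}(\tau)\big)\le(1+o(1))\,\mathbb P_{J_0}\big(E\cap\mathcal G_{J_0}(\tau)\big)+K^{-2}.\tag{7}$$

### B.3 PROOF OF PROPOSITION 1(c)

Say that an *alarm* occurs when the total load of some tier $i$ exceeds $H_i$, or some exposure $I(b,\mathcal J_{<b})$ exceeds $v$. Let $\tau^\star$ be the time of the first alarm, or the end of the run if there is none. Since $H_i,v\ge3/2$, the event $\mathcal G_{\mathcal J}(t)$ holds for all $t\le\tau^\star$. We bound the probability of each kind of alarm at $\tau^\star$. All hitting times below are capped at the end of the run.

**Loads.** Fix a slot $a$ in tier $i$ and $y\ge0$. Let $\tau$ be the first time that $h_a>y$, and let $E=\{h_a(\tau)>y\}$. Then $\{h_a(\tau^\star)>y\}\subseteq E\cap\mathcal G_{\mathcal J}(\tau)$. By (7) with $J_0=\{a\}$,
$$\mathbb P_{\mathcal J}(h_a(\tau^\star)>y)\le2\,\mathbb P_\varnothing(h_a(\mathrm{end})>y)+K^{-2}.$$

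Under $\mathbb P_\varnothing$, the quantity $Y_j(r)+q_i$ for a new call in tier $i$ has conditional mean $2q_i$. By (3), this is at most four times the call's price. Also, $A(a)$ is uniform among at least $K/(2L)$ models, independently of the transcript. So $\mathbb E_\varnothing h_a(\mathrm{end})\le8LB/K$.

We have $h_a(\tau^\star)\le2H_i\le K$. Integrating over $y\in[0,2H_i]$ gives
$$\mathbb E_{\mathcal J}h_a(\tau^\star)\le16Lc'R\log K+1/K.$$
Sum over the $d_i$ slots, apply Markov's inequality, and sum over tiers. A load alarm has probability at most $16L^2c'/\nu+o(1)$.

**Exposures.** Fix a slot $b$ in tier $i\ge2$, and put $J'=\mathcal J_{<b}$. Let $\tau$ be the first time that $I(b,J')>v$, and let $E$ be the event that this happens. Apply (7) with $J_0=J'\cup\{b\}$, and then bound the likelihood ratio (5) by $V$. The probability of this alarm at $\tau^\star$ is at most
$$2V\,\mathbb P_{J'}\big(E\cap\mathcal G_{J'}(\tau)\big)+K^{-2}.\tag{8}$$

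Let $u_r=\min\{1,\sum_{a\in J'}\omega_a(r)\}$, evaluated at the last time of the run at which $\mathcal G_{J'}$ holds. The vector $u$ is determined by a record and does not depend on $A(b)$. By (3),
$$q_i\sum_ru_r\le q_i\cdot2LH_{i-1}\le4\nu\log K.\tag{9}$$
Call a model $j$ in tier $i$ *exceptional for $u$* if $\sum_ru_r(Y_j(r)+q_i)>v$. This sum includes outcomes that were never requested. On $E\cap\mathcal G_{J'}(\tau)$, the model $A(b)$ is exceptional for $u$.

Fix a deterministic $u$ with entries in $[0,1]$ that satisfies (9). Under $\mathbb P_{J'}$, all outcomes in tier $i$ are independent. Using $e^{\theta u_r}-1\le u_r(e^\theta-1)$, each model is exceptional with probability at most
$$\exp\Big(-\theta v+(e^\theta-1+\theta)\,q_i\sum_ru_r\Big)\le\exp\big(-2\log K+8\nu e^\theta\log K\big)=\frac1K.$$
By Hoeffding's inequality, the exceptional fraction of the tier exceeds $1/K+\zeta$ with probability $\exp(-\Omega(K^{0.6}))$. By (6), the fraction is at most $1/K+\zeta$ for all such $u$ arising from records, except with probability $K^{-4}$.

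Under $\mathbb P_{J'}$, the model $A(b)$ is uniform in its tier, independently of all outcomes and of $u$. The probability in (8) is therefore at most $2\zeta$. Summing over $b$, an exposure alarm has probability
$$O(|\mathcal J|V\zeta)=O\big(K^{1/6+1/100-1/5}\big)=o(1).$$

**Conclusion.** Choose $c'=\gamma\nu/(32L^2)$, so that an alarm has probability at most $\gamma/2+o(1)$. Apply (7) at the end of the run with $J_0=\varnothing$. For every transcript event $E$,
$$\mathbb P_{\mathcal J}(E)\le\mathbb P_\varnothing(E)+\gamma/2+o(1).$$
Since $R\ge\rho^{1/(L-1)}/2$, part (c) holds with $c=c'/2$. □

### B.4 THE PRICE-SPREAD TERM IN THEOREM 1

Apply Proposition 1 with $L+1$ tiers, $\eta=\varepsilon$ and $\gamma=1/2$. Write $a=a_{L+1}$ and $\beta=\beta_{L+1}$. Under $P_0$, every cascade of price at most $1+\varepsilon$ has quality at most $1-e^{-\beta(1+\varepsilon)}\le a+\varepsilon$. Under $P_A$, every acceptable cascade has quality at least $\alpha-2\varepsilon\ge a+2\varepsilon$.

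Take a $\delta$-correct certifier with worst-case expected cost $C$, and build a test from it. Run the certifier, rejecting if it is about to spend more than $10C$ or returns a cascade of price above $1+\varepsilon$. Otherwise estimate the quality of its output on $O(\varepsilon^{-2})$ fresh queries, to within $\varepsilon/3$ with probability $0.99$. Accept if the estimate exceeds $a+3\varepsilon/2$.

The test accepts with probability at most $0.01$ under $P_0$. By Markov's inequality, it accepts with probability at least $0.75-0.1-0.01$ under every $P_A$. It spends at most $10C+O(1)$. Proposition 1(c) forces $C=\Omega(\rho^{1/L}K\log K)$. □

### B.5 THE PRICE-SPREAD TERM IN THEOREM 2

Let $\beta=\beta_{L+1}$, and let $m$ be a large constant chosen below. Divide the pool into $m$ blocks of at least $\lfloor K/m\rfloor$ models. In each block use the construction of Proposition 1 with $L+1$ tiers, spread parameter $\max\{1,\rho/(2m)\}$, $\eta=m^{-2}$ and $\gamma=1/(2m)$. All blocks have the same price levels. Divide all prices by $m$.

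A query has type $t\in[m]$ with probability $t^{-2}/Z$, where $Z=\sum_{t\le m}t^{-2}<2$. On a query of type $t$, block $t$ follows its law and all other blocks fail. In the *null* experiment every block has law $P_0$. In the *planted* experiment the blocks have independent uniform placements.

Switch the blocks from null to planted one at a time, simulating the query types and the other blocks. Proposition 1(c) shows that a test spending at most a small constant times $\rho^{1/L}K\log K$ gains at most $m\gamma=1/2$ in acceptance probability.

**Planted loss.** Run the hidden teams in the order $1,\dots,m$. Each costs $1/m$, so
$$\ell^\star\le\ell_1:=\sum_{t=1}^m\frac{t^{-2}}Z\cdot\frac tm+2\eta=\frac{\log m+O(1)}{mZ}.$$

**Null loss.** Fix a cascade $\sigma$ and $2\le u<m$. The prefix $\sigma[u/m]$ does not contain the fallback. If it spends $x_t/m$ in block $t$, then $\sum_tx_t\le u$, and it fails with probability $Z^{-1}\sum_tt^{-2}e^{-\beta x_t}$. Put $s=\beta u/2\ge1$ and
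$$\varphi(t)=\min_{x\ge0}\Big(t^{-2}e^{-\beta x}+\frac{\beta x}{s^2}\Big)=\begin{cases}s^{-2}\big(1+2\log(s/t)\big),&t\le s,\\ t^{-2},&t>s.\end{cases}$$
This function is decreasing and satisfies
$$\int_0^\infty\varphi=\frac4s,\qquad\int_0^1\varphi=\frac{3+2\log s}{s^2},\qquad\int_m^\infty\varphi\le\frac1m.$$
Consequently
$$\sum_{t=1}^mt^{-2}e^{-\beta x_t}\ge\int_1^m\varphi-\frac{\beta u}{s^2}\ge\frac4{\beta u}-\frac{3+2\log s}{s^2}-\frac1m.$$
Integrate over $u\in[2,m)$ and use (1). Every cascade has null loss at least
$$\ell_0:=\frac{(4/\beta)\log m-O(1)}{mZ},$$
where the $O(1)$ terms in $\ell_0$ and $\ell_1$ do not depend on $m$.

**The test.** Since $\alpha<4/\beta$, we can fix $m$ with $\alpha\ell_1<\ell_0$. Note that $\ell_0\le1$, since the empty cascade has loss $1$. Let $\varepsilon\le(\ell_0-\alpha\ell_1)/3$.

Truncate the certifier's output at $z=1/\varepsilon$. In the null experiment its loss is at least $\ell_0$. In the planted experiment, if the output was acceptable, (2) bounds its loss by $(1+\varepsilon)(\alpha\ell_1+\varepsilon)\le\ell_0-\varepsilon$. The truncated cascade has bounded price, so these cases can be distinguished with probability $0.99$ at cost $O(1)$. As in Appendix B.4, $C=\Omega(\rho^{1/L}K\log K)$. □

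### B.6 THE CONFIDENCE TERM

This standard change of measure applies to both theorems. Let all prices be $1/20$. Under $P$, every model always fails. Under $P^j$, model $j$ instead succeeds with probability $0.9$. Under $P^j$ we have $Q^\star=0.9$ and $\ell^\star\le0.15$, so every acceptable cascade contains $j$.

Under $P$, an acceptable cascade has at most $80$ models. For $K\ge640$, at least $K/2$ indices $j$ therefore satisfy $P(j\in\hat\sigma)\le\delta+160/K\le1/2$, where $\hat\sigma$ is the output. For such an index, let $N_j$ count the calls to $j$. Markov's inequality gives
$$\delta\ge P^j(j\notin\hat\sigma)\ge\mathbb E_P\big[10^{-N_j}\mathbf 1\{j\notin\hat\sigma\}\big]\ge\tfrac14\,10^{-4\mathbb E_PN_j}.$$
The expected cost under $P$ is thus $\Omega(K\log(1/(4\delta)))$. Together with Appendices B.4 and B.5, this proves both lower bounds of $\Omega(F_L)$. □

## C SUPPLEMENTARY MATERIAL FOR SECTION 5

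### C.1 THE SHORTLIST

**Lemma 3 (Fractional coverage).** *Fix $G$, $H\ge1$ and $\xi\in(0,1)$. Let $\mathcal S$ be a nonempty family of plans with $\kappa(S(G))\le H$. Run step 1 of Algorithm 1 on $\mathcal S$ with $N=\lceil4L^2/\xi^2\rceil$ and*
$$n_i=\Big\lceil\frac{8L^2}{\xi^2}\Big(m_i\log\big((K+1)G+1\big)+\log\frac{2LN}{\delta'}\Big)\Big\rceil,\qquad m_i=\min\{H/p_i,\,K+1\}.$$
*The cost is $O(\rho^{1/L}K\log K+K\log(1/\delta'))$. With probability at least $1-\delta'$, the average $\bar x=N^{-1}\sum_sx_{S_s}$ satisfies*
$$\langle\min\{1,\bar x\}\rangle\ge\max_{S\in\mathcal S}\langle\min\{1,x_S\}\rangle-\xi.\tag{10}$$

*Proof.* The part of a plan in tier $i$ is specified by at most $m_i$ models and their entry indices. It has at most $((K+1)G+1)^{m_i}$ possible values. Given the past, $w_s$ is a fixed function with values in $[0,1]$. By Hoeffding's inequality and a union bound, with probability $1-\delta'$ every estimate of every $\langle w_sx_S^i\rangle$ has error at most $\xi/(4L)$. On this event, for all $s$ and all $S\in\mathcal S$,
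$$\langle1+w_s(x_{S_s}-1)\rangle\ge\langle1+w_s(x_S-1)\rangle-\xi/2\ge\langle\min\{1,x_S\}\rangle-\xi/2.\tag{11}$$

Fix $(y,t)$. Write $g_s=x_{S_s}(y,t)-1$, so $|g_s|\le L$, and let $\lambda=1/(L\sqrt N)$. For every $w\in[0,1]$,
$$(w_{s+1}-w)^2\le(w_s-w)^2-2\lambda g_s(w_s-w)+\lambda^2L^2.$$
Summing gives $\sum_sg_s(w_s-w)\le L\sqrt N$. Since $\min_{w\in[0,1]}(1+w(\bar x-1))=\min\{1,\bar x\}$, we get
$$\frac1N\sum_s(1+w_sg_s)\le\min\{1,\bar x\}+\xi/2.$$
Averaging over $(Y,t)$ and using (11) proves (10).

In one round, the sample for tier $i$ costs at most $n_i(\kappa(\mathcal T_i\setminus\{0\})+NH)$. The cost bound follows from
$$m_i\,\kappa(\mathcal T_i\setminus\{0\})\le H\rho^{1/L}K,\qquad m_i\le K+1,\qquad \kappa(\mathcal T_i\setminus\{0\})\le K.\quad□$$

Both problems use $O(1)$ families. Divide failure probability $\delta/2$ equally among them. The shortlist has total price $O(1)$ and supports at most $(K+1)^K$ cascades, each with realized loss $O(1)$. A final sample of $O(K\log K+\log(1/\delta))$ queries therefore estimates all their qualities and losses to within $\varepsilon/4$, with probability $1-\delta/2$. The total cost is $O(F_L)$.

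To prove Theorem 3, it remains to show that (10) guarantees a cascade in $\mathcal U$ achieving the stated factor with additive error $\varepsilon/2$.

### C.2 ROUNDING UNDER A SPENDING CAP

Take $G=1$, $H=1+\varepsilon$ and $\xi=\varepsilon/2$. For each vector $b$ of $L$ nonnegative multiples of $\varepsilon/L$ with sum at most $1+\varepsilon$, use the family
$$\mathcal S_b=\{S\subseteq[K]:\kappa(S\cap\mathcal T_i)\le b_i\text{ for all }i\}.$$
Rounding up the tier budgets of an optimal cascade shows that one family contains its model set. For that family, (10) gives $\mathbb E\min\{1,\bar x\}\ge Q^\star-\varepsilon/2$.

Independently for each tier $i$, choose a uniform $s_i\in[N]$ and take $S_{s_i}\cap\mathcal T_i$. The union has price at most $1+\varepsilon$. Write $\bar x^i=N^{-1}\sum_sx^i_{S_s}$. Given $Y$, the union contains a success with probability
$$1-\prod_i(1-\bar x^i)\ge1-(1-\bar x/L)^L\ge a_L\min\{1,\bar x\}.$$
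The first step is the arithmetic–geometric mean inequality. The second holds because $1-(1-x/L)^L$ is concave and increasing on $[0,L]$ and vanishes at $0$. Some such union therefore has quality at least $a_LQ^\star-\varepsilon/2$. □

### C.3 ROUNDING FOR THE LOSS

Set $\Delta=\varepsilon/24$, $G=\lceil(1/\Delta+2)/\Delta\rceil$, $H=G\Delta$ and $\xi=\Delta/H$. Use the single family of plans satisfying $0\in S(G)$ and $\kappa(S(t))\le t\Delta$ for all $t$.

Truncate an optimal cascade at $z=1/\Delta$, and call the result $\sigma$. By (2), $\ell(\sigma)\le\ell^\star+\Delta$, and $S(t)=\sigma[t\Delta]$ is a plan in the family. The integrand in (1) is nonincreasing, so (10) gives
$$\Delta\sum_{t=1}^G\mathbb E\big(1-\bar x(Y,t)\big)_+\le\ell(\sigma)+H\xi\le\ell^\star+2\Delta.$$
Given $Y$, the function $\min\{1,\bar x(Y,t)\}$ is nondecreasing in $t$ and equals $1$ at $t=G$. Define a random time $X\in\{\Delta,\dots,G\Delta\}$ by $\Pr(X\le t\Delta\mid Y)=\min\{1,\bar x(Y,t)\}$. Then
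$$\mathbb EX\le\ell^\star+3\Delta.\tag{12}$$

If $L=1$, choose one of the $N$ plans uniformly and call its models in order of entry, ending at the fallback. Its expected loss is at most $\mathbb EX$, which suffices.

Now let $L\ge2$ and $\phi=1-1/(2L)$. Independently for $k=0,1,2,\dots$, form *copy $k$* by choosing a uniform plan $S_s$ and restricting it to a uniform tier. A model entering copy $k$ at index $t$ receives priority $t\Delta\phi^{-k}$. Call the models of all copies in increasing order of priority until the first success.

Only finitely many priorities lie below any bound, and the fallback appears almost surely. Deleting repetitions and cutting at the fallback gives a cascade in $\mathcal U$, whose loss is at most the expected payment of this schedule.

Condition on $Y$. Let $Z_k$ be the least priority of a successful model in any copy other than $k$. A model of copy $k$ is called only if its entry index satisfies $t\Delta\le\phi^kZ_k$. Copy $k$ is independent of $Z_k$, and the expected price of its part up to index $t$ is at most $t\Delta/L$. Hence
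$$\mathbb E[\text{payment}\mid Y]\le\frac1L\sum_{k\ge0}\phi^k\,\mathbb E[Z_k\mid Y].\tag{13}$$

A copy contains a success by index $t$ with probability $\bar x(Y,t)/L\ge\Pr(X\le t\Delta\mid Y)/L$. So its unscaled success time is stochastically dominated by the following variable: toss a coin with heads probability $1/L$, and return an independent copy of $X$ on heads and $\infty$ on tails. Let $k'$ be the first index other than $k$ whose coin shows heads. Then
$$\mathbb E[Z_k\mid Y]\le\mathbb E[X\mid Y]\;\mathbb E\phi^{-k'}.$$

Let $D$ be geometric, with $\Pr(D\ge d)=(1-1/L)^d$ for $d\ge0$. The index $k'$ is distributed as $D+\mathbf 1\{D\ge k\}$. Splitting the sum at $k=D$ gives
$$\sum_{k\ge0}\mathbb E\phi^{k-k'}=\frac{\phi}{1-\phi}+\mathbb E\sum_{d=1}^{D+1}\phi^{-d}=\frac{\phi}{1-\phi}+\frac1{\phi-(1-1/L)}=4L-1.$$
By (12) and (13), the expected loss is at most
$$(4-1/L)(\ell^\star+3\Delta)\le(4-1/L)\ell^\star+\varepsilon/2.$$
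Some cascade in $\mathcal U$ meets this bound. This completes the proof of Theorem 3, and hence of Theorems 1 and 2. □
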